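\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}
\DontPrintSemicolon
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}

\title{A Short Proof of the Logarithmic Price of Nonstationarity\\ in Satisficing Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Zhu and Xie showed that satisficing regret in a realizable bandit with
$L\ge2$ stationary segments grows like $L\log T$. Their lower bound rests on two
conditional Fano arguments. We replace both by one application of the
Cauchy--Schwarz inequality, summed over rounds and change times. This gives the
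explicit lower bound $\frac{L-1}{24\Delta}\log(1+\Delta^2T/L)$ for every gap
$\Delta$, every $L\ge2$ and every $T\ge2L$, which contains both of their lower
bounds. We also give a short proof of the upper bound, using a policy that plays
each arm in turn until a test rejects it.
\end{abstract}

\section{Introduction}

A satisficing decision maker, in the sense of \citet{simon}, is content with any
action that meets an aspiration level. In a multi-armed bandit this goal is
expressed by the \emph{satisficing regret}, which charges the learner only for
the amount by which the chosen arm's mean falls below a threshold $S$. If the
means never change and one of them exceeds $S$, this regret can be kept bounded
as the horizon $T$ grows \citep{michel,feng}.

\citet{zzx} proved that a single unknown change destroys this guarantee. With
$L\ge2$ stationary segments and two arms at distance $\Delta$ from the threshold,
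every policy has worst-case regret $\Omega(L\log(\Delta^2T/L)/\Delta)$, and
$\mathcal O(L\log T/\Delta)$ is achievable. Their lower bounds treat the location
of a change as a parameter to be estimated, and apply a conditional form of
Fano's inequality. They leave open whether a classical pairwise argument could
work, since two instances with different change times may disagree over a long
interval. This suggests the following question.
\begin{center}
\emph{Does the lower bound follow from comparing two instances at a time?}
\end{center}

\subsection{Our Contributions}
We show that it does, provided that the comparison is made one round at a time.
\begin{itemize}
\item Theorem~\ref{thm:lower} contains Theorems~1 and~2 of \citet{zzx}, with an
explicit constant. Its proof consists of a two-point inequality
(Lemma~\ref{lem:two}) and a double sum (Section~\ref{sec:proof-lower}). One
construction covers every $L\ge2$. No estimator, mutual information, tail bound
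or case distinction is needed.
\item Theorem~\ref{thm:upper} supplies the other half of the $\Theta(L\log T)$
rate. It implies the regret bound in Theorem~3 of \citet{zzx}, for a simpler
policy, and removes the term that depends on the margin of the best arm.
\end{itemize}

\subsection{Related Work}\label{sec:related}

\noindent\textbf{The Original Proofs.}
The model, the hard class and the rate are due to \citet{zzx}, and we keep their
division of the horizon into blocks. For $L\ge3$ they hide a short segment in
each block and show that low regret would locate it. To reach $L=2$ they bound a
conditional mutual information by the regret, and bound it from below by Fano's
inequality and a random choice between two change-point estimators. We know of no
other proof of their theorem.

\smallskip\noindent\textbf{Change Detection and Tracking.}
The mechanism behind our proof is the classical conflict between detection delay
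and false alarms \citep{lorden,lai}. \citet{kz} study the corresponding error in
filtering a slowly switching Markov chain, and \citet{gm} use a change of measure
on windows to bound dynamic regret in switching bandits. The closest argument we
know is that of \citet{giz}, who prove an $\Omega(L\log(T/L))$ bound for tracking
a mean under squared loss. For one change, they divide time into windows,
distinguish two cases according to the probabilities of window events when no
change occurs, and apply the data-processing inequality. We also compare
``changed'' with ``not yet changed''. However, our inequality is linear in the
one-round error probabilities. It therefore sums directly to the regret, and the
window events and the two cases disappear.

\smallskip\noindent\textbf{Borrowed Tools.}
Changing measure by Cauchy--Schwarz is standard. It underlies, for example, the
constrained risk inequality of \citet{bl}. The second moment of the likelihood
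ratio also governs the lower bound on detection latency of
\citet[Theorem~1]{hv}. Our policy combines the stay-or-switch idea of
\citet{robbins} with a scan test in the tradition of \citet{page}. That test is
essentially the one \citet{zzx} use to demote a leader.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Intervals $[u,t]$ consist of
integers, and logarithms are natural.

\section{Problem Formulation}

There are $K$ arms and $T\ge2$ rounds. An instance $\nu$ fixes in advance a mean
$\mu_t(a)$ between $0$ and $1$ for every round $t$ and arm $a$. In round $t$, a
possibly randomized policy $\pi$ chooses $a_t$ from its past actions and rewards.
It then observes $r_t=\mu_t(a_t)+\xi_t$, where the $\xi_t$ are independent,
centered and $1$-sub-Gaussian. The maximal intervals on which the mean vector is
constant are the \emph{segments}. We index them by $\ell=0,\dots,L-1$ and write
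$\mu_{a,\ell}$ for the mean of arm $a$ on segment $\ell$.

Given a known threshold $S$, an arm is \emph{satisficing} when its mean is at
least $S$. Pulling any other arm is a \emph{mistake}. The gaps and the
satisficing regret are
\[
\Delta_{a,\ell}=(S-\mu_{a,\ell})_+,\qquad
R_T^S(\pi;\nu)=\E\sum_{t=1}^T\bigl(S-\mu_t(a_t)\bigr)_+ .
\]

\begin{assumption}[Realizability]\label{ass:real}
On every segment $\ell$, $\max_a\mu_{a,\ell}>S$.
\end{assumption}

\section{A Two-Point Inequality for Nonstationary Bandit Problems}

The action in round $t$ depends only on rewards seen before round $t$. Two
instances that began to differ recently must therefore lead to similar actions,
however long they go on differing afterwards.

\begin{lemma}\label{lem:two}
Let $P$ and $Q$ be the laws generated by one policy on two two-armed instances
with unit-variance Gaussian rewards, and let $\tau\le t$. Suppose that the means
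of the two instances agree before round $\tau$, and differ by at most $2\Delta$
for each arm in rounds $\tau,\dots,t-1$. Then
\begin{equation}\label{eq:two}
1\le 2P(a_t=1)+e^{4\Delta^2(t-\tau)}\,Q(a_t=2).
\end{equation}
\end{lemma}

\begin{proof}
Let $H_j=(a_1,r_1,\dots,a_{j-1},r_{j-1},a_j)$, and put
$d_j=\mu^P_j(a_j)-\mu^Q_j(a_j)$ and $\xi_j=r_j-\mu^Q_j(a_j)$. The policy's action
probabilities cancel in the likelihood ratio of $H_t$, which is therefore
\[
\Lambda=\frac{dP}{dQ}(H_t)=\prod_{j=\tau}^{t-1}e^{d_j\xi_j-d_j^2/2}.
\]
Under $Q$ and given $H_j$, the number $d_j$ is fixed and $\xi_j$ is standard
normal. So the square of the $j$th factor has conditional mean
$e^{d_j^2}\le e^{4\Delta^2}$, and successive conditioning gives
$\E_Q\Lambda^2\le e^{4\Delta^2(t-\tau)}$. By Cauchy--Schwarz, $x=P(a_t=2)$
satisfies
\[
x^2=\bigl(\E_Q[\Lambda\mathbf 1\{a_t=2\}]\bigr)^2
\le e^{4\Delta^2(t-\tau)}\,Q(a_t=2).
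\]
Now use $1\le2(1-x)+x^2$, which is the inequality $(1-x)^2\ge0$.
\end{proof}

We will apply the lemma when the satisficing arm has switched from $1$ to $2$ at
time $\tau$ under $P$, and has not yet switched under $Q$. Both probabilities
in~\eqref{eq:two} are then probabilities of a mistake.

\section{Regret Guarantees for Nonstationary Satisficing Bandits}

\subsection{Lower Bound}

\noindent\textbf{The Hard Instances.}
For $\Delta>0$, the class $\mathcal E_{L,\Delta}$ of \citet{zzx} consists of the
two-armed instances with unit-variance Gaussian rewards and exactly $L$ segments
whose mean vector alternates between $(S+\Delta,S-\Delta)$ and
$(S-\Delta,S+\Delta)$. These instances are realizable, and each mistake costs
$\Delta$. Since means lie between $0$ and $1$, we have $\Delta\le1/2$.

\begin{theorem}\label{thm:lower}
Let $L\ge2$ and $T\ge2L$. For every policy $\pi$, even one that knows $T$, $L$
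and $\Delta$, there is an instance $\nu\in\mathcal E_{L,\Delta}$ with
\[
R_T^S(\pi;\nu)\ge\frac{L-1}{24\Delta}\log\Bigl(1+\frac{\Delta^2T}{L}\Bigr).
\]
\end{theorem}

The condition $\Delta^2T\ge L$ implies $T\ge4L$. Hence
\[
\inf_\pi\sup_{\nu\in\mathcal E_{L,\Delta}}R_T^S(\pi;\nu)
\ge\frac{L}{48\Delta}\log\frac{\Delta^2T}{L}
\qquad\text{whenever $L\ge2$ and $\Delta^2T\ge L$.}
\]
This contains Theorem~1 of \citet{zzx}, which assumes $L\ge3$ and
$\Delta^2T\ge L$, and their Theorem~2, which assumes $L\ge2$ and
$\Delta^2T\ge13L$. The proof is in Section~\ref{sec:proof-lower}.

\subsection{Upper Bound}

Playing a satisficing arm costs nothing, so the learner never has to certify that
an arm is satisficing. It only has to leave arms that are not.
Algorithm~\ref{alg} accordingly has no separate exploration phase.

\begin{algorithm}[ht]
\caption{\textsc{Stay-or-Switch}}\label{alg}
Set $b\gets\sqrt{6\log T}$, current arm $a\gets1$, start time $s\gets1$.\;
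\For{$t=1,\dots,T$}{
  Pull arm $a$ and observe $r_t$.\;
  \If{$\sum_{j=u}^t(S-r_j)>b\sqrt{t-u+1}$ for some $u\in[s,t]$}{
    switch: $a\gets(a\bmod K)+1$ and $s\gets t+1$.\;
  }
}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:real}, Algorithm~\ref{alg} satisfies
\[
R_T^S(\pi;\nu)\le\sum_{\ell=0}^{L-1}\ \sum_{a:\mu_{a,\ell}<S}
\Bigl(\frac{24\log T}{\Delta_{a,\ell}}+3\Delta_{a,\ell}\Bigr).
\]
\end{theorem}

The proof is in Section~\ref{sec:proof-upper}. Realizability gives
$\Delta_{a,\ell}\le1$, so each summand is at most $29\log T/\Delta_{a,\ell}$.
Theorem~3 of \citet{zzx} has, up to a constant, this summand plus
$\Delta_{a,\ell}\log T/(\max_{a'}\mu_{a',\ell}-S)^2$. For $L\ge2$ and $T\ge2L$,
our two theorems give
\[
\frac{L}{48\Delta}\log\Bigl(1+\frac{\Delta^2T}{L}\Bigr)
\le\inf_\pi\sup_{\nu\in\mathcal E_{L,\Delta}}R_T^S(\pi;\nu)
\le\frac{29L\log T}{\Delta}.
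\]
As with the original bounds, the two sides are both $\Theta(L\log T)$ when
$\Delta$ is fixed and $L\le T^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

\noindent\textbf{Construct the instance.}
Let $c=4\Delta^2$ and $n=\lfloor T/(2L)\rfloor\ge1$. Then $n\ge T/(4L)$, so
$cn\ge\Delta^2T/L$. Cut the first $2nL$ rounds into $L$ blocks of length $2n$.
Arm~$1$ is satisficing throughout the first block. The two means are swapped
exactly once in each later block, and never after the last block. Any choice of
the $L-1$ swap times gives an instance in $\mathcal E_{L,\Delta}$. We choose them
from left to right.

Consider a block after the first, with all earlier swap times fixed. Number its
rounds $1,\dots,2n$, and name the arms so that arm~$1$ is satisficing just before
the block. For $\tau\in[2n]$, let $P_\tau$ be the law of the interaction up to
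the end of the block when arm~$2$ becomes satisficing in round $\tau$. The
expected number of mistakes in the block is
\[
M_\tau=\sum_{t=1}^{\tau-1}P_\tau(a_t=2)+\sum_{t=\tau}^{2n}P_\tau(a_t=1).
\]
Place the swap at a time attaining $M=\max_\tau M_\tau$. This choice is
deterministic, and later choices do not affect the law of the interaction in this
block.

\smallskip\noindent\textbf{Sum the two-point inequality.}
Let $w$ be the largest integer with $\sum_{k=0}^{w-1}e^{ck}\le n$, so that
$1\le w\le n$. For $\tau\in[n]$ and $0\le k<w$ we have $\tau+k<2n$, and
Lemma~\ref{lem:two} gives
\[
1\le2P_\tau(a_{\tau+k}=1)+e^{ck}P_{2n}(a_{\tau+k}=2).
\]
Adding these $nw$ inequalities yields
\begin{equation}\label{eq:sum}
nw\le2\sum_{\tau=1}^{n}
\underbrace{\sum_{k=0}^{w-1}P_\tau(a_{\tau+k}=1)}_{\le M_\tau\le M}
+\sum_{k=0}^{w-1}e^{ck}
\underbrace{\sum_{\tau=1}^{n}P_{2n}(a_{\tau+k}=2)}_{\le M_{2n}\le M}
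\le3nM .
\end{equation}

\smallskip\noindent\textbf{Add up the blocks.}
By the maximality of $w$, together with $e^c-1\ge c$ and $w+1\le2w$,
\[
n<\frac{e^{c(w+1)}-1}{e^c-1}\le\frac{e^{2cw}-1}{c}.
\]
Hence
\[
M\ge\frac w3\ge\frac{\log(1+cn)}{6c}\ge\frac{\log(1+\Delta^2T/L)}{24\Delta^2}.
\]
This holds in each of $L-1$ blocks, and every mistake costs $\Delta$. \qed

\begin{remark}[A KL version]
\citet{zzx} raise the pairwise question for the Kullback--Leibler divergence,
which also works. In Lemma~\ref{lem:two}, the divergence between the laws of
$H_t$ is at most $2\Delta^2(t-\tau)$. With $x=P(a_t=2)$ and $q=Q(a_t=2)$, data
processing gives $x\log(1/q)\le2\Delta^2(t-\tau)+\log2$. So either $x\le1/2$ or
$4e^{4\Delta^2(t-\tau)}q\ge1$. In both cases \eqref{eq:two} holds with its last
term multiplied by $4$. Then \eqref{eq:sum} reads $nw\le6nM$, and
Theorem~\ref{thm:lower} follows with $48$ in place of $24$.
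\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

Let $G$ be the event that $|\sum_{j=u}^t\xi_j|\le b\sqrt{t-u+1}$ for all
$1\le u\le t\le T$. The sub-Gaussian tail bound and a union bound show that $G$
fails with probability at most $\frac{T(T+1)}2\cdot2e^{-b^2/2}\le2/T$. Its
failure therefore contributes at most
$2\max_{a,\ell}\Delta_{a,\ell}\le2\sum_{a,\ell}\Delta_{a,\ell}$ to the regret.
From now on assume $G$ and fix a segment $\ell$. The switches divide the horizon
into \emph{runs}, each spent on one arm.

\smallskip\noindent\textbf{A non-satisficing arm has at most one run meeting the segment.}
Otherwise, by the cyclic order and Assumption~\ref{ass:real}, a complete run on a
satisficing arm would lie between two such runs, and hence inside the segment. On
every interval $[u,t]$ within that run,
\[
\sum_{j=u}^t(S-r_j)\le-\sum_{j=u}^t\xi_j\le b\sqrt{t-u+1}.
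\]
So that run could not have ended in a switch, a contradiction.

\smallskip\noindent\textbf{Such a run spends few rounds in the segment.}
Suppose that a run on an arm with gap $\delta=\Delta_{a,\ell}>0$ has $m+1$ rounds
in the segment, where $m\ge1$. No switch followed the $m$th of these rounds.
Summing over the first $m$ of them,
\[
m\delta-b\sqrt m\le\sum_j(S-r_j)\le b\sqrt m ,
\]
so $m\le4b^2/\delta^2=24\log T/\delta^2$.

On $G$, each non-satisficing arm $a$ thus costs at most
$\Delta_{a,\ell}+24\log T/\Delta_{a,\ell}$ in segment $\ell$. Summing over $a$
and $\ell$, and adding the contribution from the failure of $G$, proves the
theorem. \qed

\section{Conclusion}

The logarithmic price of an unknown change can be read off from single rounds. A
policy that reliably follows a change $k$ rounds after it occurs must make the
same move with probability at least of order $e^{-4\Delta^2k}$ when nothing has
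changed. Summing this fact over change times gives the lower bound for every
$L\ge2$, and one rejection test gives the upper bound. We have not addressed the
complementary question of \citet{zzx}, namely which nonstationary environments
still allow bounded satisficing regret.

\end{document}
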